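\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\CC}{\mathcal C}
\newcommand{\TT}{\mathcal T}
\newcommand{\II}{\mathbb I}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\oC}{\overline C}
\newcommand{\uC}{\underline C}
\newcommand{\oK}{\overline K}
\newcommand{\uK}{\underline K}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Local bounds and limits of effectiveness]{Local bounds for bivariate copulas with a given measure of concordance: Characterization and limits of effectiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The value of a measure of concordance confines a bivariate copula between two local bounds. These bounds have been computed and compared for five classical measures. We characterize the families of local bounds that come from an arbitrary measure of concordance, and we optimize their effectiveness over the measure. At the value $0$, the largest fraction of the Fr\'echet--Hoeffding volume that any measure can exclude is $16/81$. It is $3/16$ if the bounds are to be copulas. Among measures of degree one, Blomqvist's beta is the unique most effective one at each value in $[-\frac14,\frac14]$, and also on average over all values, while Gini's gamma with triangular scores is the unique asymptotically most effective one near $\pm1$. Finally, if the bounds of a measure of degree one close up near $\pm1$ at a faster order than those of Spearman's rho, then one of the two bounds is a proper quasi-copula there.
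\end{abstract}

\keywords{Copula; quasi-copula; local bounds; measures of concordance; effectiveness; Blomqvist's beta; Gini's gamma}
\subjclass[2020]{Primary: 62H05; Secondary: 60E15, 62H20}

\maketitle

\section{Introduction}

A rank correlation is often all that is known about the dependence of two quantities before a model is chosen. What this number says about the copula at each point is described by the \emph{local bounds}, the pointwise infimum and supremum of all copulas that share it. There are infinitely many measures of concordance to choose from, so one would like to know how tight these bounds can be and which measure makes them tightest.

The local bounds for Kendall's tau and Spearman's rho were found by Nelsen, Quesada-Molina, Rodr\'iguez-Lallena and \'Ubeda-Flores \cite{NQRU}. Nelsen and \'Ubeda-Flores \cite{NU} treated Blomqvist's beta and compared the three measures by their \emph{effectiveness}, the fraction of the volume between the Fr\'echet--Hoeffding bounds that is excluded. Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c \cite{KKMO} added Spearman's footrule and Gini's gamma. Two of their findings are our starting point. Numerically, Blomqvist's beta is the most effective of the five except close to the value $1$. Also, the bounds for Gini's gamma and the footrule can be proper quasi-copulas, which does not happen for the other three.

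Tankov \cite{Tan} gave an implicit formula for the local bounds of any given monotone continuous functional, and Lux and Papapantoleon \cite{LP} extended it to multivariate quasi-copulas. Much of the later work concerns exact regions of particular measures; see for instance \cite{ARS,KLMS}. Koike and Hofert \cite{KH1} optimize over a class of measures of concordance, with asymptotic variance as the criterion. We know of no earlier description of the possible local bounds, and of no earlier optimization of the effectiveness over the measure.

Write $\II=[0,1]$ and let $\CC$ be the set of bivariate copulas with the pointwise order. It is compact in the uniform metric. As usual, $W(u,v)=(u+v-1)^+$, $\Pi(u,v)=uv$ and $M(u,v)=\min\{u,v\}$. The transpose, the survival copula and the reflection of $C$ are
\begin{gather*}
C^\top(u,v)=C(v,u),\qquad \widehat C(u,v)=u+v-1+C(1-u,1-v),\\
C^\sigma(u,v)=v-C(1-u,v).
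\end{gather*}
Pointwise infima and suprema of copulas are quasi-copulas \cite[\S6.2]{Nel}. A quasi-copula is \emph{proper} if it is not a copula.

Sections 2 and 3 collect the tools. Section 4 deals with arbitrary measures of concordance: Theorem \ref{thm:char} characterizes their local bounds, and Theorem \ref{thm:zero} gives the optimal effectiveness at the value $0$. The remaining sections concern measures of degree one. Theorem \ref{thm:beta} in Section 5 shows that Blomqvist's beta is optimal on $[-\frac14,\frac14]$ and on average. Theorem \ref{thm:gini} in Section 6 gives the optimal behavior near $\pm1$ and the measure that attains it. Theorem \ref{thm:quasi} in Section 7 shows that proper quasi-copulas are unavoidable for any rate faster than that of Spearman's rho. We do not determine the optimal measure of degree one at a fixed value $k$ with $\frac14<|k|<1$.

\section{Preliminaries on measures of concordance}

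Following Scarsini \cite{Sca}, a \emph{measure of concordance} is a continuous increasing map $\kappa:\CC\to[-1,1]$ such that
\[
\kappa(M)=1,\qquad \kappa(C^\top)=\kappa(\widehat C)=\kappa(C),\qquad \kappa(C^\sigma)=-\kappa(C).
\]
Here and below, increasing and decreasing are meant in the weak sense. The measure is \emph{of degree one} if it preserves convex combinations. By results of Edwards, Mikusi\'nski and Taylor \cite{EMT}, \cite[Theorem 1]{ET}, the measures of concordance of degree one are exactly the maps
\begin{equation}\label{eq:deg1}
\kappa(C)=\int(C-\Pi)\,d\mu=1-\int(M-C)\,d\mu,
\end{equation}
where $\mu$ is a positive Borel measure on $(0,1)^2$ that is invariant under the eight symmetries of the square and satisfies $\int(M-\Pi)\,d\mu=1$. Such a $\mu$ is finite on compact sets, and $\int(M-W)\,d\mu=2$.

For Spearman's $\rho$, the measure $\mu$ is $12$ times Lebesgue measure. For Blomqvist's $\beta$ it is a mass $4$ at $(\frac12,\frac12)$. For Gini's $\gamma$ it has density $4$ on each diagonal, where a diagonal is always parametrized by its first coordinate. Spearman's footrule $\phi$ has the form \eqref{eq:deg1} with density $6$ on the main diagonal alone, and it lacks the reflection property. Kendall's $\tau$ is not of degree one.

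\section{Preliminaries on local bounds}

Let $\kappa:\CC\to\mathbb R$ be continuous and increasing, and let $\kappa(W)\le k\le\kappa(M)$. Denote by $\uK_k$ and $\oK_k$ the pointwise infimum and supremum of $\{C\in\CC:\kappa(C)=k\}$. The effectiveness \cite{NU} is
\[
m_\kappa(k)=1-6\iint_{\II^2}(\oK_k-\uK_k).
\]

A \emph{table} is a point of the tetrahedron
\[
\TT=\{z=(s,t,x,y)\in\II^4: s+t+x+y=1\}.
\]
We always put $a=s+x$ and $b=s+y$, and primed letters refer to a second table $z'$. The map $z\mapsto(a,b,s)$ identifies $\TT$ with the solid $W(a,b)\le s\le M(a,b)$. We say that $z$ is a \emph{table of} $C$ if $C(a,b)=s$. Its entries are then the masses of the four rectangles that meet at $(a,b)$. If $z$ is a table of $C$, then $(s,t,y,x)$, $(t,s,y,x)$ and
\[
z^*=(y,x,t,s)
\]
are tables of $C^\top$, $\widehat C$ and $C^\sigma$, respectively. Let $\PP$ be the uniform probability on $\TT$. It has density $6$ in the coordinates $(a,b,s)$, and also in any three of $s,t,x,y$.

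By \cite[Theorem 3.2.3]{Nel}, the smallest and the largest copula with table $z$ are
\begin{align*}
\uC_z(u,v)&=\max\{W(u,v),\,s-(a-u)^+-(b-v)^+\},\\
\oC_z(u,v)&=\min\{M(u,v),\,s+(u-a)^++(v-b)^+\}.
\end{align*}
In particular, $(\oC_z)^\sigma=\uC_{z^*}$. Copulas are increasing and $1$-Lipschitz in each variable, so
\begin{equation}\label{eq:test}
C\le\oC_z\iff C(a,b)\le s .
\end{equation}
Expanding the positive parts, we find that $T_z=M-\oC_z$ is given by
\begin{equation}\label{eq:tent}
\begin{split}
T_z(u,v)=\min\{&u-s,\ v-s,\ 1-t-u,\ 1-t-v,\\
&x,\ y,\ x+v-u,\ y+u-v\}^+ .
\end{split}
\end{equation}
We also recall from \cite{NQRU} that
\begin{equation}\label{eq:taurho}
\tau(\oC_z)=1-4xy,\qquad \rho(\oC_z)=1-6xy(x+y).
\end{equation}

Write $z\preceq z'$ if $s\le s'$, $t\le t'$, $x\ge x'$ and $y\ge y'$. Write $z\ll z'$ if all four inequalities are strict. This is a continuous analogue of the tetrahedral order on the join-irreducible alternating sign matrices, cf.\ \cite{LS}. Put $z_0=(0,0,\frac12,\frac12)$.

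\begin{lemma}\label{lem:order}
Let $z,z'\in\TT$.
\begin{enumerate}[(a)]
\item If $z\preceq z'$, then $\oC_z\le\oC_{z'}$. The converse holds when $x'y'>0$.
\item $\uC_{z'}\le\oC_z$ if and only if $z\ll z'$ fails.
\item $\oC_z\le\uC_{z'}$ if and only if $z=z_0$ and $z'=z_0^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The least of the numbers $s'-s$, $t'-t$, $x-x'$, $y-y'$ is
\[
D=s'-s-(a'-a)^+-(b'-b)^+ .
\]
Hence $\oC_z(a',b')=\min\{M(a',b'),s'-D\}$ and $\uC_{z'}(a,b)=\max\{W(a,b),s+D\}$. Since $x'y'>0$ means that $s'<M(a',b')$, parts (a) and (b) follow from \eqref{eq:test}.

If $\oC_z\le\uC_{z'}$, then \eqref{eq:taurho} gives $0\le1-4xy\le4s't'-1\le0$, so $z=z_0$ and $z'=z_0^*$. Conversely, $\oC_{z_0}=W$ on $[0,\frac12]^2\cup[\frac12,1]^2$, and $\uC_{z_0^*}=M$ on the rest of the square.
\end{proof}

We call $p(z)=\kappa(\oC_z)$ the \emph{profile} of $\kappa$. The first assertion of the next lemma restates \cite[Theorem 2]{Tan}, and the reflection formula is \cite[Lemma 1]{KKMO}.

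\begin{lemma}\label{lem:profile}
For $z\in\TT$ we have $s<\uK_k(a,b)$ if and only if $p(z)<k$. If $\kappa$ is a measure of concordance, then $\oK_k=(\uK_{-k})^\sigma$ and
\begin{equation}\label{eq:m}
m_\kappa(k)=\PP(p<k)+\PP(p<-k).
\end{equation}
\end{lemma}

\begin{proof}
If $p(z)<k$, then by \eqref{eq:test} every $C$ in the compact set $\{\kappa=k\}$ has $C(a,b)>s$. If $p(z)\ge k$, then the segment from $W$ to $\oC_z$ contains a copula $C$ with $\kappa(C)=k$, and $C(a,b)\le s$. This proves the equivalence, and so $6\iint(\uK_k-W)=\PP(p<k)$.

For a measure of concordance, reflection reverses the order and maps $\{\kappa=-k\}$ onto $\{\kappa=k\}$. This gives the formula for $\oK_k$, and with it $6\iint(M-\oK_k)=\PP(p<-k)$. Now use $6\iint(M-W)=1$.
\end{proof}

We shall need the boxes $B(\alpha,\xi)=\{z\in\TT: s,t\le\alpha,\ x,y\ge\xi\}$. Their volume is $6\int_0^\alpha\!\int_0^\alpha(1-2\xi-s-t)^+\,ds\,dt$, so
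\begin{equation}\label{eq:box}
\PP(B(\alpha,\xi))=6\alpha^2(1-\alpha-2\xi)\qquad\text{if }\alpha+\xi\le\tfrac12 .
\end{equation}
The profile of $\beta$ is $1-4T_z(\frac12,\frac12)$. Up to a null set, it is less than $k$ exactly on $B(r,h)$, where $r=\frac{1+k}4$ and $h=\frac{1-k}4$. Thus
\begin{equation}\label{eq:mbeta}
m_\beta(k)=6(r^3+h^3)=\tfrac3{16}(1+3k^2).
\end{equation}

\section{Local bounds for arbitrary measures of concordance}

By Lemma \ref{lem:profile}, the family of all local bounds of a measure of concordance and its profile determine each other. The following theorem therefore describes all such families.

\begin{theorem}\label{thm:char}
A function $p:\TT\to\mathbb R$ is the profile of a measure of concordance if and only if
\begin{enumerate}[(P1)]
\item $p$ is continuous and invariant under each of the exchanges $s\leftrightarrow t$ and $x\leftrightarrow y$;
\item $p(z)\le p(z')$ whenever $z\preceq z'$;
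\item $p(z)=1$ whenever $xy=0$, and $p(z_0)\le0$;
\item $p(z)+p(z')\ge0$ whenever $\max\{s,t\}\ge\min\{x',y'\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p$ be the profile of $\kappa$, so that $\kappa(\uC_{z^*})=-p(z)$. Property (P1) follows from the axioms, and (P2) from Lemma \ref{lem:order}(a). Since $\oC_z=M$ when $xy=0$, Lemma \ref{lem:order}(c) gives (P3). In (P4) we may assume $s\ge y'$ by (P1). Then $z\ll(z')^*$ fails, and Lemma \ref{lem:order}(b) gives $-p(z')\le p(z)$.

Conversely, assume (P1)--(P4). Then $p\le1$, because $z\preceq(s+x,t,0,y)$. On the compact set $\mathcal A=\{\oC_z,\uC_z:z\in\TT\}$ we prescribe
\[
f(\oC_z)=p(z),\qquad f(\uC_{z^*})=-p(z).
\]
These prescriptions respect every inequality between members of $\mathcal A$:
\begin{itemize}
\item If $\oC_z\le\oC_{z'}$, then $p(z')=1$ or $z\preceq z'$. In both cases $p(z)\le p(z')$.
\item An inequality $\uC_z\le\uC_{z'}$ reduces to the previous case by reflection.
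\item If $\uC_{(z')^*}\le\oC_z$, then one of $s\ge y'$, $t\ge x'$, $t'\ge x$, $s'\ge y$ holds. So $-p(z')\le p(z)$ by (P4).
\item If $\oC_z\le\uC_{(z')^*}$, then $z=z'=z_0$, and $p(z_0)\le-p(z_0)$.
\end{itemize}
Hence $f$ is well defined and increasing. It is continuous, because $\mathcal A$ carries the quotient topology from two copies of the compact set $\TT$.

Nachbin's extension theorem \cite[Chapter I, \S3]{Nac} states that, in a compact Hausdorff space with a closed partial order, every continuous increasing real function on a closed subset has a continuous increasing extension to the whole space. Extend $f$ to $\CC$ in this way, and put
\[
F(C)=\tfrac14\bigl(f(C)+f(C^\top)+f(\widehat C)+f(\widehat C^\top)\bigr),\qquad
\kappa(C)=\tfrac12\bigl(F(C)-F(C^\sigma)\bigr).
\]
Then $\kappa$ is continuous and increasing, and it has the required symmetries. By (P1) it agrees with $f$ on $\mathcal A$. So $\kappa(M)=1$, $\kappa(W)=-1$, and the profile of $\kappa$ is $p$.
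\end{proof}

Condition (P4) limits the effectiveness of every measure at the value $0$.

\begin{theorem}\label{thm:zero}
\begin{enumerate}[(a)]
\item The maximum of $m_\kappa(0)$ over all measures of concordance is $\frac{16}{81}$. It is attained precisely when
\begin{equation}\label{eq:opt}
\uK_0(a,b)=\max\bigl\{W(a,b),\ \min\{\tfrac29,\ a-\tfrac29,\ b-\tfrac29,\ a+b-\tfrac79\}\bigr\}.
\end{equation}
\item The maximum of $m_\kappa(0)$ over all measures of concordance for which $\uK_0$ is a copula is $\frac3{16}$. It is attained by Blomqvist's beta.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $L=\{p<0\}$ is nonempty. Let $\alpha=\sup_L\max\{s,t\}$. By (P4), $\min\{x,y\}\ge\alpha$ on $L$. Hence $\alpha\le\frac12$ and $L\subseteq B(\alpha,\alpha)$. Recall that $m_\kappa(0)=2\PP(L)$.

For $\alpha\ge\frac14$, the volume of the box is $(1-2\alpha)^3-2((1-3\alpha)^+)^3$. This decreases on $[\frac14,\frac12]$, because $1-3\alpha\le\frac12(1-2\alpha)$ there. So $m_\kappa(0)\le\frac3{16}<\frac{16}{81}$ in this case. From now on let $\alpha\le\frac14$.

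(a) By \eqref{eq:box}, $m_\kappa(0)\le12\alpha^2(1-3\alpha)\le\frac{16}{81}$. Equality holds exactly when $L=B(\frac29,\frac29)$ up to a null set. By Lemma \ref{lem:profile} and the continuity of $\uK_0$, this is equivalent to \eqref{eq:opt}.

To see that equality occurs, define
\[
f(C)=\max_{z\text{ a table of }C}\min\{s-\tfrac29,\ t-\tfrac29,\ \tfrac29-x,\ \tfrac29-y\}^+ .
\]
This function is continuous and increasing, and $f(C)=f(C^\top)=f(\widehat C)$. Also $f(M)=\frac29$ and $f(W)=0$. Therefore $\kappa(C)=\frac92(f(C)-f(C^\sigma))$ is a measure of concordance. Suppose that $s,t<\frac29<x,y$. Then $f((\oC_z)^\sigma)>0$, as the table $z^*$ shows. If $f(\oC_z)$ were positive too, then $\oC_z$ would have a table $z'$ with $z\ll z'$, contrary to Lemma \ref{lem:order}(b). So $p(z)<0$, and $m_\kappa(0)=\frac{16}{81}$.

(b) Suppose that $C=\uK_0$ is a copula. By Lemma \ref{lem:profile}, wherever $C>W$ we have
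\[
C(a,b)\le\min\{\alpha,\ a-\alpha,\ b-\alpha,\ a+b-1+\alpha\}.
\]
Consequently $C=W$ outside the closed set $\{\alpha\le a\le1-\alpha,\ |a+b-1|\le\alpha\}$. If $(U,V)$ has distribution function $C$, then almost surely it lies in this set or satisfies $U+V=1$. Hence
\[
m_\kappa(0)=12\iint(C-W)=1+\rho(C)=6\,\EE(U+V-1)^2\le6\alpha^2(1-2\alpha)\le\tfrac3{16}.
\]
For $\beta$, the bound $\uK_0$ is the copula $\uC_z$ with $z=(\frac14,\frac14,\frac14,\frac14)$, and $m_\beta(0)=\frac3{16}$.
\end{proof}

There is no such limit at $k\ne0$, because a measure can be rescaled. Indeed, the odd powers $\gamma^n$ are measures of concordance, and $m_{\gamma^n}(k)=m_\gamma(k^{1/n})\to1$ by Theorem \ref{thm:gini} below. Measures of degree one admit no such rescaling, and we now turn to them.

\section{Measures of degree one vs.\ Blomqvist's beta}

\begin{theorem}\label{thm:beta}
Let $\kappa$ be a measure of concordance of degree one, given by \eqref{eq:deg1}.
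\begin{enumerate}[(a)]
\item Its average effectiveness is
\[
\frac12\int_{-1}^1m_\kappa(k)\,dk=\frac32\int(M-\Pi)^2\,d\mu\le\frac38,
\]
and it equals $\frac38$ if and only if $\kappa=\beta$.
\item For each $k\in[-\frac14,\frac14]$ we have $m_\kappa(k)\le\frac3{16}(1+3k^2)$, with equality if and only if $\kappa=\beta$.
\end{enumerate}
\end{theorem}

Part (a) is linear in $\mu$, but part (b) is not. We prove (b) by finding pairs of tables at which no profile of degree one can be small simultaneously. Statements of this kind can be checked on a single orbit of the symmetry group.

Fix $0<u\le v\le\frac12$. Let $S=S(z)$ be the sum of $T_z$ over the eight images of $(u,v)$ under the symmetries of the square, counted with multiplicity. The corresponding sum for $M-\Pi$ is $4u$. Put $q=1-S/(4u)$. The invariance of $\mu$ yields a probability measure $\nu$ on $\{0<u\le v\le\frac12\}$ such that
\begin{equation}\label{eq:mix}
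p(z)=\int q(z)\,d\nu(u,v)\qquad\text{for all }z\in\TT .
\end{equation}
If $\nu$ is concentrated at $(\frac12,\frac12)$, then $\kappa=\beta$. We use the abbreviations
\[
d=v-u,\qquad e=1-u-v,\qquad n=(u-s)^+,\qquad \chi(j)=\frac{1+2j}{2(1-j)} .
\]
Note that $0\le d\le e$ and $d+e=1-2u$. Also $\chi(0)=\frac12$ and $\chi(\frac1{10})=\frac23$.

\begin{lemma}\label{lem:S}
Every table satisfies
\begin{align}
S&\le2u+6n,\label{S1}\\
S&\le4u+2-8\min\{s,u\},\label{S2}\\
S&\le4u+6x-2+2\min\{x,n\}&&\text{if }x\ge e,\label{S3}\\
S&\le2x+4\min\{x,n\}&&\text{if }x\le e.\label{S4}
\end{align}
For $j\in[0,\frac12]$, each of the following conditions implies $q\ge j$:
\begin{enumerate}[(i)]
\item $u\le s$;
\item $s\ge\frac{1+j}4$;
\item $e\le x\le\frac{1-j}4$;
\item $x\le e$ and $s\ge\chi(j)x$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:tent}, $S=\sum_{i=1}^4(A_i+B_i)$, where
\begin{align*}
A_1&=\min\{u-s,\,1-v-t,\,y-d,\,x\}^+,\\
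A_2&=\min\{u-s,\,1-v-t,\,x-d,\,y\}^+,\\
A_3&=\min\{u-s,\,v-t,\,y-e,\,x\}^+,\\
A_4&=\min\{u-s,\,v-t,\,x-e,\,y\}^+,
\end{align*}
and $B_i$ is obtained from $A_i$ by exchanging $s$ and $t$.

We have $A_i\le n$ and $B_i\le u$. If $B_2$ and $B_3$ are both positive, then $B_2+B_3\le x-d+y-e=2u-s-t$. So $B_2+B_3\le u+n$ in every case, and likewise $B_1+B_4\le u+n$. This proves \eqref{S1}.

With $s_0=\min\{s,u\}$ we have $A_i\le u-s_0$, $B_1,B_2\le1-v-s_0$ and $B_3,B_4\le v-s_0$. This proves \eqref{S2}.

Always $A_1,A_3\le\min\{x,n\}$ and $B_1,B_3\le x$. If $x\ge e$, then $A_2,B_2\le x-d$ and $A_4,B_4\le x-e$, which proves \eqref{S3}. If $x\le e$, then $A_4=B_4=0$ and $A_2\le\min\{x,n\}$. Moreover $B_2+B_3\le x+\min\{x,n\}$: each term is at most $x$, and if both are positive their sum is at most $(x-d)+(v-s)=x+u-s$. This proves \eqref{S4}.

Under (i), \eqref{S1} gives $q\ge\frac12$. So let $u>s$. Under (ii), \eqref{S2} gives $q\ge(4s-1)/(2u)\ge j$. Under (iii), \eqref{S3} gives $q\ge(1-4x)/(2u)\ge j$. Under (iv), \eqref{S4} gives
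\[
S\le2x+4jx+4(1-j)(u-s)\le4(1-j)u .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:beta}]
(a) Take any $0<u\le v<1$ and $0\le\zeta<\min\{u,1-v\}$. By \eqref{eq:tent}, $T_z(u,v)>\zeta$ means that
\[
s<u-\zeta,\qquad t<1-v-\zeta,\qquad x>\zeta,\qquad y>v-u+\zeta .
\]
With $i=u-\zeta$ and $l=1-v-\zeta$, this event has probability
\[
6\int_0^l\!\!\int_0^i(i+l-s-t)\,ds\,dt=3il(i+l)=-\frac32\,\frac{d}{d\zeta}(il)^2 .
\]
Integrating over $\zeta$ gives $\int T_z(u,v)\,d\PP(z)=\frac32u^2(1-v)^2$. By symmetry, $\int T_z\,d\PP=\frac32(M-\Pi)^2$ on the whole square. Now \eqref{eq:m} and Fubini's theorem give
\[
\frac12\int_{-1}^1m_\kappa(k)\,dk=\int(1-p)\,d\PP=\frac32\int(M-\Pi)^2\,d\mu .
\]
Finally, $\int(M-\Pi)\,d\mu=1$, and $M-\Pi\le\frac14$ with equality only at $(\frac12,\frac12)$.

(b) Since $m_\kappa$ is even, let $0\le k\le\frac14$. Put
\[
h=\tfrac{1-k}4\ge\tfrac3{16},\qquad r=\tfrac{1+k}4\le\tfrac5{16},\qquad L=\{p<k\},\qquad L'=\{p<-k\}.
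\]
Both $p$ and $q$ have the symmetries in (P1). In the rest of the proof we therefore let $s$ stand for the larger of $s,t$, and $x$ for the smaller of $x,y$. Define
\[
L_0=\{z\in L: x\ge h,\ s\ge\tfrac23x\},\qquad L_0'=\{z'\in L': s'\ge\tfrac35x'\}.
\]
By Lemma \ref{lem:S}(ii)--(iv) and \eqref{eq:mix},
\begin{equation}\label{eq:single}
\begin{gathered}
s<r\ \text{ on }L,\qquad s'<\tfrac14\ \text{ on }L',\qquad x'>\tfrac14\ \text{ on }L_0',\\
s<\chi(k)x\ \text{ on }L\cap\{x\le h\}.
\end{gathered}
\end{equation}
For $z\in L$ and $z'\in L'$ we have $p(z)+p(z')<0$. So (P4) gives
\begin{equation}\label{eq:cross}
s<x'\quad\text{and}\quad s'<x .
\end{equation}
For the same reason, the inequality $S+S'\le8u$, where $S'=S(z')$, cannot hold for all $(u,v)$.

\smallskip
\emph{Step 1: $s+s'\le\frac12$ for $z\in L$ and $z'\in L'$.}
Suppose not. By \eqref{eq:single}, $\frac3{16}<s'<\frac14<s<\frac5{16}$. If $u\ge s$, then \eqref{S2} gives $S+S'\le8u$. If $u<s$, then $u<3s'$, and \eqref{S1} gives $S\le2u$ and $S'\le6u$. This is a contradiction.

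\smallskip
\emph{Step 2: $x+x'\ge\frac12$ for $z\in L_0$ and $z'\in L_0'$.}
Suppose not. Then $\frac3{16}\le x<\frac14<x'<\frac5{16}$. In particular $s\ge\frac18\ge\frac25x'$, so $s+s'\ge x'$. We show that $S+S'\le8u$ for all $(u,v)$.

Lemma \ref{lem:S} with $j=0$ gives $S\le4u$. It also gives $S'\le4u$ if $x'\le e$ or $u\le s'$. If $x\ge e$, then \eqref{S3} gives $S+S'\le8u+8(x+x')-4\le8u$. There remains the case $x<e<x'$ and $u>s'$. Here \eqref{S3} gives
\[
S'\le6u+6x'-2s'-2\le6u .
\]
If $u\le s$, then $S\le2u$ and we are done. If $u>s$, then \eqref{S4} gives $S\le4x+2(u-s)$, and so
\[
S+S'\le8u+\bigl(4(x+x')-2\bigr)+2(x'-s-s')\le8u .
\]

\smallskip
\emph{Step 3: the remaining tables with $x<h$.}
Put $\alpha=\sup_Ls$ and $\alpha'=\sup_{L'}s'$, with $\sup\emptyset=0$, and let
\[
R=\{z\in L: x<h,\ s\ge\tfrac23x\}.
\]
By \eqref{eq:single}, $R$ is empty if $k\le\frac1{10}$. For $k>\frac1{10}$ we claim that $x\ge h\alpha/r$ on $R$. Otherwise there are $z\in R$, $\tilde z\in L$ and $\lambda\ge0$ with $x=\lambda h$ and $\tilde s>\lambda r$. We show that, for all $(u,v)$,
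\begin{equation}\label{eq:weighted}
r\,q(z)+h\,q(\tilde z)\ge\tfrac k2,\qquad\text{equivalently}\qquad rS(z)+hS(\tilde z)\le8uh .
\end{equation}
Since $r+h=\frac12$, this contradicts $z,\tilde z\in L$.

Let $u\le\lambda r$. Lemma \ref{lem:S} gives $q(\tilde z)\ge\frac12$ by (i), and $q(z)\ge\frac1{10}$ by (iii) or (iv). Moreover $\frac r{10}+\frac h2=\frac{3-2k}{20}\ge\frac k2$, because $k\le\frac14$.

Let $u>\lambda r$. If $x\le e$, then \eqref{S4} and \eqref{S1} give
\[
rS(z)+hS(\tilde z)\le6r\lambda h+h(8u-6\lambda r)=8uh .
\]
If $x\ge e$, then \eqref{S3} and \eqref{S2} give
\[
rS(z)+hS(\tilde z)\le r(4u+8\lambda h-2)+h(4u+2-8\lambda r)=2u-k\le8uh .
\]
This proves \eqref{eq:weighted} and the claim.

Thus $R\subseteq\{h\alpha/r\le x<h,\ \frac23x\le s<\chi(k)x\}$. Counting both orders of $x$ and $y$, we obtain
\[
\PP(R)\le12\int_{h\alpha/r}^h\bigl(\chi(k)^2-\tfrac49\bigr)x^2\,dx=\omega\,(r^3-\alpha^3),
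\]
where
\[
\omega=\frac{10k-1}{(1+k)^3}\cdot\frac{(7+2k)(1-k)}9\le\frac{96}{125}\cdot\frac{13}{18}<\frac{14}{25}.
\]
Here we used that, on $[\frac1{10},\frac14]$, the first factor increases and the second decreases. For $k\le\frac1{10}$ we put $\omega=0$.

\smallskip
\emph{Step 4: comparison with Blomqvist's beta.}
Consider the sets
\begin{align*}
I&=\{h\}\cup\{s':z'\in L'\}\cup\{\tfrac12-x':z'\in L_0'\},\\
J&=\{\tfrac14\}\cup\{\tfrac12-s:z\in L\}\cup\{x:z\in L_0\}.
\end{align*}
By \eqref{eq:single}, \eqref{eq:cross} and Steps 1 and 2, no element of $I$ exceeds an element of $J$. Choose $h_1\in[\sup I,\inf J]$, and put $r_1=\frac12-h_1$ and $k_1=1-4h_1\in[0,k]$. Then $\alpha\le r_1$ and $\alpha'\le h_1$. Also $x\ge h_1$ on $L_0$ and $x'\ge r_1$ on $L_0'$. Together with \eqref{eq:cross}, this gives
\begin{align*}
L&\subseteq B(\alpha,h_1)\cup\{\alpha'\le x<h_1,\ s<\tfrac23x\}\cup R,\\
L'&\subseteq B(\alpha',r_1)\cup\{\alpha\le x<r_1,\ s<\tfrac35x\}.
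\end{align*}
We use \eqref{eq:box} for the boxes and integrate over the other sets as in Step 3. The result is
\begin{align*}
m_\kappa(k)\le{}&6\alpha^2(2r_1-\alpha)+\bigl(\tfrac{36}{25}+\omega\bigr)(r_1^3-\alpha^3)\\
&+6\alpha'^2(2h_1-\alpha')+\tfrac{16}9(h_1^3-\alpha'^3)+\omega(r^3-r_1^3).
\end{align*}
Both $\frac{36}{25}+\omega$ and $\frac{16}9$ are less than $2$. We have the identity
\[
6\alpha^2(2r_1-\alpha)+2(r_1^3-\alpha^3)=6r_1^3-4(r_1-\alpha)^2(r_1+2\alpha),
\]
and the same identity holds for $\alpha'$ and $h_1$. By \eqref{eq:mbeta} it follows that
\[
m_\kappa(k)\le m_\beta(k_1)+\omega(r^3-r_1^3),
\]
with equality only if $\alpha=r_1$ and $\alpha'=h_1$. The right-hand side equals $m_\beta(k)$ if $k_1=k$, and it is smaller otherwise. This is clear for $k\le\frac1{10}$. For $k>\frac1{10}$ it follows from $\frac{21}{512}<\frac9{160}$ and
\begin{gather*}
\omega(r^3-r_1^3)\le\tfrac{14}{25}\cdot3r^2\cdot\tfrac{k-k_1}4\le\tfrac{21}{512}(k-k_1),\\
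m_\beta(k)-m_\beta(k_1)=\tfrac9{16}(k^2-k_1^2)\ge\tfrac9{160}(k-k_1).
\end{gather*}
Hence $m_\kappa(k)\le m_\beta(k)$.

If equality holds, then $k_1=k$, $\alpha=r$ and $\alpha'=h$, and $L$ has full measure in $B(r,h)$. By continuity, $p\le k$ on this box, and in particular at $z=(r,r,h,h)$. For this table $S\le8(u-r)^+$, so $q\ge\min\{1,2r/u-1\}\ge k$. The last inequality is strict unless $u=\frac12$. So $\nu$ is concentrated at $(\frac12,\frac12)$ and $\kappa=\beta$.
\end{proof}

\section{Measures of degree one vs.\ Gini's gamma}

Blomqvist's beta is far from optimal near $\pm1$, since $m_\beta\le\frac34$. We now find the optimal behavior as $k\uparrow1$. For measures of concordance, the case $k\downarrow-1$ follows because $m_\kappa$ is even.

Write $\eps=1-k$ and $g(c)=\min\{c,1-c\}$. Let $w$ be the density of the absolutely continuous part of the restriction of $\mu$ to the main diagonal. Define
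\[
\gamma^*(C)=3\int_0^1\frac{C(c,c)+C(c,1-c)-c}{\sqrt{2g(c)}}\,dc .
\]
Since $\int_0^1\sqrt g=\sqrt2/3$, this is a measure of concordance of degree one, with $w=3/\sqrt{2g}$. It belongs to the class of generalized Gini's gammas of Koike and Hofert \cite{KH2}. The function $1/\sqrt{2g}$ is the derivative of the quantile function of the symmetric triangular law on $[-1,1]$. Consequently
\[
\gamma^*(C)=\tfrac32\,\EE\bigl(|X+Y|-|X-Y|\bigr)
\]
when $(X,Y)$ has copula $C$ and these triangular margins.

\begin{theorem}\label{thm:gini}
\begin{enumerate}[(a)]
\item Let $\kappa$ be given by \eqref{eq:deg1} for a positive measure $\mu$, not necessarily invariant, with $\int(M-\Pi)\,d\mu=1$ and $\int(M-W)\,d\mu<\infty$. Then
\[
\Lambda(\kappa):=\lim_{k\uparrow1}\frac{1-m_\kappa(k)}{\eps\log(1/\eps)}=6\int_0^1\frac{dc}{w(c)}\in(0,\infty].
\]
\item With the supremum taken over all measures of concordance of degree one,
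\[
\sup_\kappa m_\kappa(k)=1-\bigl(\tfrac43+o(1)\bigr)\,\eps\log(1/\eps)\qquad\text{as }k\uparrow1 .
\]
The only such measure with $\Lambda(\kappa)=\frac43$ is $\gamma^*$.
\end{enumerate}
\end{theorem}

In particular, $\Lambda(\gamma)=\frac32$ and $\Lambda(\rho)=\Lambda(\beta)=\infty$. So Gini's gamma has the optimal order and misses the optimal constant by the factor $\frac98$. Spearman's footrule, to which (b) does not apply, has $\Lambda(\phi)=1$.

\begin{proof}
For $0<\eps<1$, Lemma \ref{lem:profile} gives
\[
G(\eps):=6\iint(M-\uK_k)=\PP\Bigl(\int T_z\,d\mu\le\eps\Bigr).
\]
The set $\{\kappa=k\}$ contains $(1-\lambda)M+\lambda W$ with $\lambda=\eps/(1-\kappa(W))\le\eps$. So $6\iint(M-\oK_k)\le\eps$, and
\begin{equation}\label{eq:G}
G(\eps)-\eps\le1-m_\kappa(k)\le G(\eps).
\end{equation}
The estimates below are the same on the two halves $x\le y$ and $y\le x$ of $\TT$. We write them for the first half and double.

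Put $\ell=x+y$ and $c=s+\ell/2$. The change from $(s,x,y)$ to $(c,\ell,x)$ preserves volume, and the new ranges are $\ell\le2g(c)$ and $x\le\ell/2$. By \eqref{eq:tent}, $T_z\le x$, and $T_z$ vanishes outside the square $Q(c,\ell)=(c-\frac\ell2,c+\frac\ell2)^2$. Integrating over $0<\ell<2g(c)$, we get
\begin{equation}\label{eq:low}
G(\eps)\ge12\iint\min\Bigl\{\frac\ell2,\frac{\eps}{\mu(Q(c,\ell))}\Bigr\}\,d\ell\,dc
\ge12\eps\iint\frac{d\ell\,dc}{\mu(Q(c,\ell))+2\eps/\ell}.
\end{equation}
Note also that, for fixed $A,\ell_0>0$ and $\eps\downarrow0$,
\begin{equation}\label{eq:log}
\int_0^{\ell_0}\frac{d\ell}{A\ell+2\eps/\ell}=\frac1{2A}\log\Bigl(1+\frac{A\ell_0^2}{2\eps}\Bigr)\sim\frac{\log(1/\eps)}{2A}.
\end{equation}

(a) For almost every $c$ we have $\mu(Q(c,\ell))/\ell\to w(c)$ as $\ell\downarrow0$. For the part of $\mu$ on the diagonal this is Lebesgue's differentiation theorem. The part off the diagonal is singular with respect to length on the diagonal, so it contributes $o(\ell)$ almost everywhere, by the differentiation theorem for Radon measures \cite[Theorem 2.12]{Mat}. At such a point $c$ we can apply \eqref{eq:log} with any $A>w(c)$. Fatou's lemma in \eqref{eq:low} now gives
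\[
\liminf_{\eps\downarrow0}\frac{G(\eps)}{\eps\log(1/\eps)}\ge6\int_0^1\frac{dc}{w(c)} .
\]

For the reverse inequality we may assume that $1/w$ is integrable. Fix $\eta\in(0,\frac12)$. Let $J$ be the interval with center $c$ and length $j=y-x+2\eta x$. By \eqref{eq:tent}, $T_z(u,u)\ge(1-\eta)x$ for $u\in J$. The change to the coordinates $(c,j,x)$ preserves volume, and $x\le j/(2\eta)$. If $\int T_z\,d\mu\le\eps$, then the Cauchy--Schwarz inequality gives
\[
x\le\frac{\eps}{(1-\eta)\int_Jw}\le\frac{\eps}{(1-\eta)j^2}\int_J\frac1w .
\]
For fixed $j$, the integral of $\int_J1/w$ over $c$ is at most $j\int_0^11/w$. Splitting at $j=\sqrt\eps$, we obtain
\begin{align*}
G(\eps)&\le12\int_0^{\sqrt\eps}\frac{j\,dj}{2\eta}+\frac{12\eps}{1-\eta}\int_{\sqrt\eps}^1\frac{dj}j\int_0^1\frac1w\\
&=\frac{3\eps}\eta+\frac{6\eps\log(1/\eps)}{1-\eta}\int_0^1\frac1w .
\end{align*}
Let $\eps\downarrow0$ and then $\eta\downarrow0$, and use \eqref{eq:G}.

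(b) Part (a) gives $\Lambda(\gamma^*)=2\int_0^1\sqrt{2g}=\frac43$. We need a matching lower bound that is uniform in $\mu$. The function $M-W=\min\{u,v,1-u,1-v\}$ is invariant under the symmetries of the square, and its $\mu$-integral is $2$. Hence its integral over $\Omega=(0,\frac12)^2\cup(\frac12,1)^2$ is at most $1$.

Fix $\eta\in(0,\frac14)$ and let $E=\{c:\eta\le g(c)\le\frac12-\eta\}$. For $c\in E$ and $\ell\le\eta^2$, the square $Q(c,\ell)$ lies in $\Omega$, and $M-W\ge(1-\eta)g(c)$ on it. A given point belongs to $Q(c,\ell)$ for a set of $c$ of length at most $\ell$. By Fubini's theorem,
\[
\int_Eg(c)\,\mu(Q(c,\ell))\,dc\le\frac{\ell}{1-\eta}.
\]
Since $\int_Eg\le1$, the Cauchy--Schwarz inequality yields
\[
\int_E\frac{dc}{\mu(Q(c,\ell))+2\eps/\ell}\ge\frac{\bigl(\int_E\sqrt g\,\bigr)^2}{\ell/(1-\eta)+2\eps/\ell}.
\]
By \eqref{eq:low} and \eqref{eq:log},
\[
\liminf_{\eps\downarrow0}\ \inf_\mu\frac{G(\eps)}{\eps\log(1/\eps)}\ge6(1-\eta)\Bigl(\int_E\sqrt g\Bigr)^2 .
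\]
The right-hand side tends to $\frac43$ as $\eta\downarrow0$. With \eqref{eq:G}, this proves the asymptotic formula.

Finally, the bound on $\Omega$ gives $\int_0^1gw\le1$. If $\Lambda(\kappa)=\frac43$, then
\[
\frac29=\Bigl(\int_0^1\sqrt g\Bigr)^2\le\int_0^1gw\int_0^1\frac1w\le\frac29 .
\]
So $w$ is proportional to $1/\sqrt g$ and $\int_0^1gw=1$, that is, $w=3/\sqrt{2g}$. This mass and its mirror image on the other diagonal account for all of $\int(M-W)\,d\mu=2$. Hence $\mu$ has no other mass, and $\kappa=\gamma^*$.
\end{proof}

\section{Effectiveness and proper quasi-copulas}

By Theorem \ref{thm:zero}, a measure of concordance that is more effective than Blomqvist's beta at $0$ has proper quasi-copulas as its bounds at that value. For measures of degree one there is a similar obstruction near $\pm1$, with Spearman's rho in place of Blomqvist's beta.

\begin{theorem}\label{thm:quasi}
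Let $\kappa$ be a measure of concordance of degree one. Suppose that $\uK_k$ is a copula for values $k<1$ arbitrarily close to $1$. Then $w=0$ almost everywhere and
\[
\liminf_{k\uparrow1}\frac{1-m_\kappa(k)}{(1-k)^{2/3}}>0 .
\]
The exponent is sharp: all local bounds of Spearman's rho are copulas, and $1-m_\rho(k)=O((1-k)^{2/3})$.
\end{theorem}

We record the contrapositive first. It shows that the proper quasi-copulas found in \cite{KKMO} for Gini's gamma near $\pm1$ are forced by the effectiveness of that measure.

\begin{corollary}
Let $\kappa$ be a measure of concordance of degree one. Assume that $1-m_\kappa(k)=o((1-k)^{2/3})$ as $k\uparrow1$, or that $w>0$ on a set of positive length. Then $\uK_k$ and $\oK_{-k}$ are proper quasi-copulas for all $k<1$ sufficiently close to $1$. This applies in particular to $\gamma$ and $\gamma^*$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:quasi}]
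For $0<a<b<1$, let $N(a,b)$ be the $\mu$-mass of the triangle $\{a\le u\le v\le b\}$. Fix $(a,b)$ and consider the tables with $s=a-x$ as $x\downarrow0$. By \eqref{eq:tent}, the function $T_z/x$ equals $1$ on the triangle and is eventually $0$ at each other point. It is bounded by $1$ and, for small $x$, vanishes outside a fixed compact subset of $(0,1)^2$. Thus $x^{-1}\int T_z\,d\mu$ is at least $N(a,b)$ and tends to $N(a,b)$. By Lemma \ref{lem:profile}, $a-\uK_k(a,b)$ is the largest $x$ with $\int T_z\,d\mu\le\eps$. Therefore
\begin{equation}\label{eq:first}
\uK_k(a,b)=a-\frac{\eps}{N(a,b)}+o(\eps)\qquad\text{if }N(a,b)>0 .
\end{equation}

The function $N(c)=N(c,1-c)$ is finite and decreasing on $(0,\frac12)$. It is positive near $0$, since $\mu$ is nonzero and invariant. Let $c_0=\sup\{c:N(c)>0\}$ and take $0<a_1<a_2<c_0$. Put $N_0=N(a_2)>0$. By the invariance of $\mu$, there is $\delta\ge0$ with
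\[
N(a_1,1-a_2)=N(a_2,1-a_1)=N_0+\delta,\qquad N(a_1)=N_0+2\delta+\vartheta,
\]
where
\[
\vartheta=\mu\bigl([a_1,a_2)\times(1-a_2,1-a_1]\bigr)=\mu\bigl([a_1,a_2)^2\bigr).
\]
Along a sequence $k\uparrow1$, the $\uK_k$-volume of $[a_1,a_2]\times[1-a_2,1-a_1]$ is nonnegative. Dividing it by $\eps$ and using \eqref{eq:first}, we get
\[
\frac2{N_0+\delta}\le\frac1{N_0}+\frac1{N_0+2\delta+\vartheta}.
\]
When $\delta<N_0$, this rearranges to $\vartheta\le2\delta^2/(N_0-\delta)$.

The monotone function $N$ is differentiable at almost every $c\in(0,c_0)$. At such a point take $a_1=c-\frac\ell2$ and $a_2=c+\frac\ell2$, and let $\ell\downarrow0$. Then $N_0\to N(c)>0$ and $2\delta\le N(a_1)-N(a_2)=O(\ell)$. Hence
\begin{equation}\label{eq:quad}
\mu(Q(c,\ell))\le\vartheta=O(\ell^2).
\end{equation}
For $c\in(c_0,\frac12)$ we have $\mu(Q(c,\ell))=0$ when $\ell$ is small. By symmetry, $\mu(Q(c,\ell))=O(\ell^2)$ for almost every $c\in(0,1)$. So $w=0$ almost everywhere.

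By \eqref{eq:quad} there are $A,\ell_0>0$ and a set $E\subseteq[\ell_0,\frac12]$ of length $|E|>0$ such that $\mu(Q(c,\ell))\le A\ell^2$ for all $c\in E$ and $\ell\le\ell_0$. For $\eps\le\ell_0^3$, inequality \eqref{eq:low} gives
\[
G(\eps)\ge12\eps|E|\int_0^{\eps^{1/3}}\frac{\ell\,d\ell}{A\ell^3+2\eps}\ge\frac{6|E|}{A+2}\,\eps^{2/3}.
\]
The claimed lower limit now follows from \eqref{eq:G}.

The local bounds of $\rho$ are copulas by \cite{NQRU}. By Lemma \ref{lem:profile} and \eqref{eq:taurho},
\[
1-m_\rho(k)\le\PP\bigl(6xy(x+y)\le\eps\bigr)\le12\int_0^\infty\min\{y,\eps/y^2\}\,dy=18\,\eps^{2/3}.\qedhere
\]
\end{proof}

Neither the reflection property nor the assumption on the degree can be dropped from Theorem \ref{thm:quasi}. The lower bounds for Spearman's footrule and for Kendall's tau are copulas, and their profiles are $1-6xy$ and $1-4xy$ \cite{KKMO,NQRU}. So $1-m_\kappa(k)\le\PP(4xy\le\eps)=O(\eps\log(1/\eps))$ for both.

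\end{document}
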